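# WAVELET DENSITY ESTIMATION AT HIGH-FREQUENCY EPISODES OF KNOWN SMOOTHNESS: NO LOGARITHMIC LOSS BELOW A SHARP CRITICAL FREQUENCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a density made up of a smooth background and finitely many separated episodes $\gamma_j\{\omega_j(x-x_j)\}$, whose frequencies $\omega_j$ may grow with the sample size $n$. The background and the fixed, compactly supported shapes $\gamma_j$ have $r$ bounded derivatives, and the density is bounded away from zero near the episodes. Fan, Hall, Martin and Patil showed that wavelet thresholding has mean squared error $O\{(\omega_jn^{-1}\log n)^{2r/(2r+1)}\}$ at $x_j$, if the frequencies are $O(n^\varepsilon)$ with $\varepsilon<1$. We construct a wavelet estimator, requiring knowledge of $r$ only, that has no logarithmic loss. Its rate is $n^{-2r/(2r+1)}$ at fixed points other than the $x_j$, and $(\omega_j/n)^{2r/(2r+1)}$ at $x_j$ whenever $\omega_j\le(1-\varepsilon)\omega_j^c$. Here $\omega_j^c$ is an explicit multiple of $n/\log n$, and the multiple is sharp. If $(1+\varepsilon)\omega_j^c\le\omega_j=o(n)$, then every estimator that is within a power of $\log n$ of the optimal rate when the episode is absent has limiting mean squared error at least $\gamma_j(0)^2$ when it is present. In the transition window we find the least limiting mean squared error among such estimators, and show that ours attains it. The underlying theorems are uniform over classes of shapes and allow the heights of the episodes to tend to zero.

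**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62G20.

**SHORT TITLE.** A critical frequency for local adaptation.

## 1 Introduction

A curve estimator that is to follow a short, sharp feature must smooth less near the feature than elsewhere, and must learn from the data how much less. Fan, Hall, Martin and Patil (1993, 1999) proposed measuring this ability on targets whose features become sharper as sample size increases. With heights $a_j$ added, their model for a density is

$$f=f_0+\sum_{j=1}^Nf_j,\qquad f_j(x)=a_j\gamma_j\{\omega_j(x-x_j)\}. \tag{1.1}$$

The background $f_0$ and the compactly supported shapes $\gamma_j$ have $r$ bounded derivatives, $\int\gamma_j=0$, and $f$ is bounded away from zero near the distinct points $x_j$. In their setting, which we call the *fixed-shape model*, each $a_j=1$ and only the frequencies $\omega_j$ depend on $n$. Put $\beta=2r/(2r+1)$.

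The main result of Fan et al. (1993), their Theorem 2.1, states that a thresholded wavelet estimator with suitable primary resolution has mean squared error

$$O\{(\omega_jn^{-1}\log n)^\beta\} \tag{1.2}$$

at $x_j$, provided $\max\omega_j=O(n^\varepsilon)$ for some $\varepsilon<1$. A statistician who knew $\omega_j$ could achieve $(\omega_j/n)^\beta$. Their Theorem 4.2 reaches the latter rate with a plug-in kernel bandwidth, but needs extra smoothness and $\max\omega_j=o\{n^{1/(2r+1)}(\log n)^{-2}\}$. Their Theorem 4.1 allows higher frequencies, but assumes that an accurate empirical bandwidth is available.

In this paper we determine how far the rate $(\omega_j/n)^\beta$ can be attained when $r$ alone is known. In the fixed-shape model the answer is given by the *critical frequency*

$$\omega_j^c=\frac{I_j}{\beta}\,\frac n{\log n},\qquad I_j=\int\{f_0(x_j)+\gamma_j(t)\}\log\Big\{1+\frac{\gamma_j(t)}{f_0(x_j)}\Big\}\,dt. \tag{1.3}$$

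We construct a single estimator whose mean squared error at $x_j$ is $O\{(\omega_j/n)^\beta\}$ whenever $\omega_j\le(1-\varepsilon)\omega_j^c$, and is $O(n^{-\beta})$ at fixed points other than the $x_j$. Thus the logarithm disappears from (1.2), and the range of frequencies is enlarged.

The range cannot be enlarged further. Consider any estimator whose mean squared error is within a power of $\log n$ of $n^{-\beta}$ when the episode is deleted. If $(1+\varepsilon)\omega_j^c\le\omega_j=o(n)$, its limiting mean squared error at $x_j$ is at least $\gamma_j(0)^2$, which is the error made by ignoring the episode. The change takes place in a window of relative width $(\log n)^{-1/2}$ about $\omega_j^c$. Within that window the least limiting error is $\gamma_j(0)^2$ times a Normal probability, and our estimator attains it.

The estimator uses thresholding only to choose its primary resolution. At an episode of high frequency the coefficients that are comparable with the noise cannot be recognised one at a time. However, the episode also produces a much larger coefficient at a coarser level, and the size of that coefficient indicates how many further levels should be retained. To obtain the constant in (1.3), we test whether a coefficient is genuine by a likelihood ratio computed from a small block of its neighbours.

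Section 2 defines the estimator and gives its convergence rates. Section 3 treats the critical frequency, and Section 4 contains the proofs. We consider density estimation only, and not regression or derivatives.

The closest later work concerns local selection of a bandwidth or resolution level. See Lepski, Mammen and Spokoiny (1997), Lepski and Spokoiny (1997) and, for densities, Gach, Nickl and Spokoiny (2013) and Duval and Schmisser (2024). The pointwise bounds in this theory balance squared bias against variance multiplied by a logarithm. The sharpest form known to us uses the logarithm of the ratio of the resolution to a baseline resolution, as in Lepski and Spokoiny (1997) and in the thresholds of Delyon and Juditsky (1996). In the fixed-shape model that balance gives $(\omega_jn^{-1}\log\omega_j)^\beta$, which has the order of (1.2) when $\omega_j$ is a power of $n$. For adaptation across Hölder classes a logarithmic loss is unavoidable (Lepski 1990; Brown and Low 1996). Block thresholding removes it from integrated error (Hall, Kerkyacharian and Picard 1998; Cai 1999) and from error averaged over sufficiently wide neighbourhoods (Cai and Low 2005), but the corresponding bounds at a point retain it.

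Several of our ingredients have precedents.

- Drawing conclusions about fine levels from coarse ones is the idea behind the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010). Blocks that cut across levels appear in Cai and Low (2005).
- Our test statistic is a discretised empirical likelihood ratio (Owen 1988). That such statistics attain optimal error exponents without knowledge of the alternative goes back to Hoeffding (1965); see also Kitamura (2001). Fryzlewicz (2017) thresholds Haar coefficients by likelihood ratios.
- Our lower bound is a constrained risk bound in the sense of Brown and Low (1996). It is proved by the change of measure in Stein's lemma, with the Normal refinement of Strassen (1962).
- Ndaoud (2018) found that a logarithm disappears from the risk of estimating a sparse vector once its nonzero entries are large enough. Rivera and Walther (2013) studied the sharp boundary for detecting a bump on a known density. That boundary reflects the search over locations, whereas ours reflects the accuracy required at one point.

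## 2 Density estimators with locally chosen primary resolution

**2.1 Wavelet projections.** Fix an integer $r\ge1$, and put

$$\rho=2r+1,\qquad\beta=2r/\rho,\qquad\alpha=2-\beta=1+\rho^{-1},\qquad p=n^{1/\rho}.$$

Note that $p/n=p^{-2r}=n^{-\beta}$.

Let $\phi$ and $\psi$ be a Daubechies (1992) scale function and wavelet with $\int y^i\psi(y)\,dy=0$ for $0\le i<r$. They are bounded, and vanish outside $[-A,A]$ for some $A\ge1$. (If $r=1$ the right-continuous Haar functions may be used.) Write $\psi_{k\ell}(x)=2^{k/2}\psi(2^kx-\ell)$, and define $\phi_{k\ell}$ likewise. The functions $\psi_{k\ell}$, $k,\ell\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. Put

$$K_m(x,y)=\sum_\ell\phi_{m\ell}(x)\phi_{m\ell}(y),\qquad\Pi_mf(x)=\int K_m(x,y)f(y)\,dy,\qquad b_{k\ell}=\int f\psi_{k\ell}.$$

The kernel $K_m$ is bounded by a constant multiple of $2^m$, vanishes for $|x-y|>2A2^{-m}$, and integrates to 1 in $y$. For continuous $f$,

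$$f(x)-\Pi_mf(x)=\sum_{k\ge m}\sum_\ell b_{k\ell}\psi_{k\ell}(x). \tag{2.1}$$

**2.2 Empirical choice of resolution.** Given independent observations $X_1,\dots,X_n$ with density $f$, let

$$\hat b_{k\ell}=n^{-1}\sum_i\psi_{k\ell}(X_i),\qquad\hat\Pi_m(x)=n^{-1}\sum_iK_m(x,X_i).$$

For $k\ge0$ define the integer $\lambda_k=\max\{2,\lceil\log(2^k/p)\rceil\}$. The *block* $\mathcal B_{k\ell}$ consists of the pairs $(k',\ell')\in\mathbb Z^2$ such that

$$\lambda_k^{-1}\le2^{k'-k}\le\lambda_k^{1/3},\qquad|2^{-k'}\ell'-2^{-k}\ell|\le A2^{-k'}+2^{-k}\log\lambda_k. \tag{2.2}$$

Let $\mathcal U_{k\ell}$ be the finite set of functions

$$u=n^{-1/2}\sum_{(k',\ell')\in\mathcal B_{k\ell}}\theta_{k'\ell'}\psi_{k'\ell'},\qquad\theta_{k'\ell'}\in\lambda_k^{-1}\mathbb Z\cap[-\lambda_k,\lambda_k],$$

for which $\inf u>-1$, and put

$$T_{k\ell}=\max_{u\in\mathcal U_{k\ell}}\sum_{i=1}^n\log\{1+u(X_i)\}.$$

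We say that $(k,\ell)$ is *selected* if $1\le2^k\le n$ and

$$n\hat b_{k\ell}^2\ge\lambda_k^{1/2},\qquad T_{k\ell}\ge\lambda_k+\lambda_k^{2/5}. \tag{2.3}$$

Each selected pair proposes, for use at $x$, the resolution

$$Q_{k\ell}(x)=2^k(n\hat b_{k\ell}^2)^{1/\rho}(1+|2^kx-\ell|)^{-\alpha}.$$

To interpret this, suppose squared coefficients decrease by the factor $2^{-\rho}$ from each level to the next. Starting from $\hat b_{k\ell}^2$, they reach the noise level $n^{-1}$ at resolution $2^k(n\hat b_{k\ell}^2)^{1/\rho}$. The last factor in $Q_{k\ell}$ discounts proposals made far from $x$.

Let $\hat p(x)$ be the largest of $p$ and all the proposals, truncated at $n$. Our estimator is

$$\hat f(x)=\hat\Pi_{\hat m(x)}(x),\qquad\hat m(x)=\lceil\log_2\hat p(x)\rceil. \tag{2.4}$$

It depends only on the data, on $r$ and on the wavelet. In particular, it uses no bound on $\|f\|_\infty$. The exponents in (2.2) and (2.3) were chosen for the asymptotic theory, and we make no claim that they suit moderate samples.

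**2.3 Pointwise convergence rates.** For $B\ge2$, let $\mathcal F(B)$ be the class of densities (1.1) that satisfy the following conditions.

1. The function $f_0$ is a density with $\|f_0^{(i)}\|_\infty\le B$ for $0\le i\le r$, and $0\le N\le B$.
2. The intervals $\mathcal I_j=[x_j-B^{-1},x_j+B^{-1}]$ are disjoint, and $f_0$ and $f$ are at least $B^{-1}$ on each of them.
3. Each $\gamma_j$ vanishes outside $[-B,B]$, and satisfies $\int\gamma_j=0$, $\|\gamma_j\|_\infty\ge B^{-1}$ and $\|\gamma_j^{(i)}\|_\infty\le B$ for $0\le i\le r$.
4. The heights satisfy $0<a_j\le1$, and $\omega_j\ge B^2$, so that $f_j$ vanishes outside $\mathcal I_j$.

Subject to these conditions, every component of $f$ may vary with $n$. In the fixed-shape model we assume $\gamma_j\not\equiv0$ and $f_0(x_j)+\inf\gamma_j>0$ and, as do Fan et al. (1993), that the frequencies exceed a sufficiently large constant. That model then lies in $\mathcal F(B)$ for some $B$.

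With the $j$th episode we associate

$$s_j=\frac{na_j^2}{\omega_j},\qquad D_j=n\int_{\mathcal I_j}f\log\frac f{f_0},\qquad V_j=n\int_{\mathcal I_j}f\log^2\frac f{f_0},\qquad L_j=\log\frac{\omega_j}p.$$

Here $s_j$ is a signal-to-noise ratio, and $D_j$ is the Kullback–Leibler information in the sample for the presence of the episode. Both $D_j$ and $V_j$ are of exact order $s_j$; see (4.7).

**Theorem 2.1.** *Let $\varepsilon>0$ and $B\ge2$. Put $\kappa_j=\min(1,s_j^{-\beta})$ if*

$$D_j\ge(1+\varepsilon)L_j, \tag{2.5}$$

*and $\kappa_j=1$ otherwise. There is a constant $C$, depending only on $\varepsilon$, $B$, $r$ and the wavelet, such that for all $n\ge2$, all $f\in\mathcal F(B)$ and all real $x$,*

$$E\{\hat f(x)-f(x)\}^2\le Cn^{-\beta}+C\sum_{j=1}^Na_j^2\kappa_j(1+\omega_j|x-x_j|)^{-\alpha}. \tag{2.6}$$

Condition (2.5) is automatic when $\omega_j\le p$. The next result is the direct counterpart of Theorem 2.1 of Fan et al. (1993).

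**Corollary 2.1.** *Assume the fixed-shape model, and let $0<\varepsilon<1$. At each fixed $x_0\notin\{x_1,\dots,x_N\}$ the mean squared error of $\hat f$ is $O(n^{-\beta})$, uniformly in the frequencies. For $1\le j\le N$,*

$$\sup_{x\in\mathcal I_j}E\{\hat f(x)-f(x)\}^2=O\{(\omega_j/n)^\beta\}$$

*uniformly in $\omega_j\le(1-\varepsilon)\omega_j^c$ and in the other frequencies.*

When $s_j\ge1$, the order $a_j^2s_j^{-\beta}$ at $x_j$ cannot be improved uniformly in the shape, even if everything else is known. To see this, take a smooth function $\chi$ supported on $[-1,1]$, with $\int\chi=0$ and $\chi(0)=1$. Add $\eta h^r\chi(\cdot/h)$ to $\gamma_j$, where $h=s_j^{-1/\rho}$ and $\eta$ is a small constant. This changes $\gamma_j$ and its first $r$ derivatives by $O(\eta)$, and changes $f(x_j)$ by $\eta a_js_j^{-\beta/2}$. The Kullback–Leibler divergence between the two laws of the sample is $O(s_jh^\rho)=O(1)$. By the two-point bound (Tsybakov 2009, Chapter 2), every estimator therefore has mean squared error at least a constant multiple of $a_j^2s_j^{-\beta}$ under one of them.

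The origin of (2.5) can be seen informally as follows. Reacting to a spurious feature of frequency $\omega$ produces a squared error of roughly $\omega/n$. If the mean squared error on the background is to be of order $p/n$, this may happen with probability at most about $p/\omega=e^{-L}$. A test of that level can recognise an episode only if its information is at least about $L$.

When (2.5) fails we have $s_j=O(L_j)$, and so $a_j^2=O\{(a_j\omega_j^r)^{2/\rho}(L_j/n)^\beta\}$. This is the familiar rate, with logarithm, for a function whose $r$th derivative has size $a_j\omega_j^r$. Within $\mathcal F(B)$, therefore, the logarithmic loss arises only from episodes that violate (2.5).

Although $\hat f$ is built on the assumption of $r$ derivatives, it keeps the usual adaptive rate when $f$ has fewer. For $0<\sigma\le r$ and $i=\lceil\sigma\rceil-1$, let $\mathcal H(\sigma,B)$ be the class of densities with $\|f\|_\infty\le B$ and $|f^{(i)}(x)-f^{(i)}(y)|\le B|x-y|^{\sigma-i}$ for all $x,y$.

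**Theorem 2.2.** *Uniformly in real $x$ and in $f\in\mathcal H(\sigma,B)$, the mean squared error of $\hat f(x)$ is $O\{(n^{-1}\log n)^{2\sigma/(2\sigma+1)}\}$ if $\sigma<r$, and $O(n^{-\beta})$ if $\sigma=r$.*

## 3 Behaviour at the critical frequency

We now show that the boundary $D_j=L_j$ is exact, and describe the error on it. Consider a sequence of densities in $\mathcal F(B)$, and an index $j$, such that as $n\to\infty$,

$$s_j\to\infty,\qquad L_j\to\infty,\qquad(D_j-L_j)/V_j^{1/2}\to\zeta\in[-\infty,\infty]. \tag{3.1}$$

The first two conditions ensure that an estimator which knew $\omega_j$ and $a_j$ could have mean squared error $o(a_j^2)$. Fix a real number $t$, and put $x=x_j+t/\omega_j$. Let $f_-=f-f_j$ be the density with the episode deleted, and let $\Phi$ be the standard Normal distribution function.

**Theorem 3.1.** *Under (3.1),*

$$a_j^{-2}E_f\{\hat f(x)-f(x)\}^2=\gamma_j(t)^2\Phi(-\zeta)+o(1),$$

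*while $E_{f_-}\{\hat f(x)-f_-(x)\}^2=O(n^{-\beta})$.*

The next theorem shows that this limit is the least possible. The competing estimator is allowed to depend on both $f$ and $f_-$.

**Theorem 3.2.** *Assume (3.1), and let $\tilde f$ be any sequence of estimators satisfying*

$$E_{f_-}\{\tilde f(x)-f_-(x)\}^2\le n^{-\beta}\exp\{o(L_j^{1/2})\}. \tag{3.2}$$

*Then*

$$a_j^{-2}E_f\{\tilde f(x)-f(x)\}^2\ge\gamma_j(t)^2\Phi(-\zeta)+o(1).$$

To express these results in terms of frequency, define $J_j$ as $I_j$ was defined in (1.3), but with the logarithm squared.

**Corollary 3.1.** *In the fixed-shape model, the mean squared error of $\hat f$ at $x=x_j+t/\omega_j$ converges to*

$$\begin{cases}\gamma_j(t)^2\,\Phi\{\tau(\beta I_j/J_j)^{1/2}\}&\text{if }\omega_j=\omega_j^c\{1+\tau(\log n)^{-1/2}\},\\ \gamma_j(t)^2&\text{if }(1+\varepsilon)\omega_j^c\le\omega_j=o(n),\end{cases}$$

*where $\tau\in\mathbb R$ and $\varepsilon>0$ are fixed. In either case the same quantity is a lower bound for the lower limit of the mean squared error of any estimator whose mean squared error at $x$ under $f_-$ is $O\{n^{-\beta}(\log n)^M\}$ for some $M$.*

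Thus, if $\gamma_j(0)\ne0$, raising the frequency from $(1-\varepsilon)\omega_j^c$ to $(1+\varepsilon)\omega_j^c$ takes us from the optimal rate at $x_j$ to inconsistency.

## 4 Proofs

The letters $c$ and $C$ denote positive constants, not necessarily the same at each appearance. They depend only on $B$, $r$ and the wavelet, and on $\varepsilon$, $\sigma$ or $t$ where these occur. We fix $x$ and omit it from $\hat p$, $\hat m$ and $Q_{k\ell}$. Put $d_{k\ell}=1+|2^kx-\ell|$. Since $\alpha>1$, we have $\sum_\ell d_{k\ell}^{-\alpha}\le C$. With $\xi_m=\hat\Pi_m(x)-\Pi_mf(x)$,

$$\hat f(x)-f(x)=\xi_{\hat m}+(\Pi_{\hat m}f-f)(x). \tag{4.1}$$

**Proof of Theorem 2.1.** We need three lemmas. The first two hold for every density with $\|f\|_\infty\le2B$. Define $g(y)=\min(y,y^{1/\rho})$ and

$$p^*=p+\sup_{k\in\mathbb Z}\,2^k\sum_\ell d_{k\ell}^{-\alpha}\,g(nb_{k\ell}^2).$$

This is finite, because $b_{k\ell}^2\le C2^{-k}$.

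**Lemma 4.1.** *We have $E\hat p\le Cp^*$ and $E\xi_{\hat m}^2\le Cp^*/n$.*

**Proof of Lemma 4.1.** Put $Z_{k\ell}=n^{1/2}(\hat b_{k\ell}-b_{k\ell})$. Let $Z$ denote either $Z_{k\ell}$ with $2^k\le n$, or $(n2^{-m})^{1/2}\xi_m$ with $2^m\le2n$. Then $Z$ is a sum of independent centred variables bounded by $C$, and has variance at most $C$. Bernstein's inequality gives $P(|Z|>z)\le Ce^{-cz}$. Integrating $2z\min\{P(F),Ce^{-cz}\}$ over $z>0$, we find that for any event $F$ and $0<q\le1$,

$$P(F)\le Cq\quad\text{implies}\quad E(Z^21_F)\le Cq\log^2(e/q). \tag{4.2}$$

Let $F_{k\ell}$ be the event that $(k,\ell)$ is selected and $|Z_{k\ell}|>n^{1/2}|b_{k\ell}|$. If $(k,\ell)$ is selected and $F_{k\ell}$ fails, then $1\le n\hat b_{k\ell}^2\le4nb_{k\ell}^2$. In that case $(n\hat b_{k\ell}^2)^{1/\rho}\le4g(nb_{k\ell}^2)$, and so $Q_{k\ell}\le4p^*$. On $F_{k\ell}$ we have instead

$$\lambda_k^{1/2}\le n\hat b_{k\ell}^2\le4Z_{k\ell}^2. \tag{4.3}$$

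Put $\Psi(y)=y\log^4(e+y/p^*)$. Since $2^k/p^*\le e^{\lambda_k}$, (4.3) shows that $\Psi(Q_{k\ell})\le C2^kd_{k\ell}^{-\alpha}\lambda_k^4Z_{k\ell}^2$ on $F_{k\ell}$. Therefore

$$E\Psi(\hat p)\le Cp^*+C\sum_{1\le2^k\le n}\lambda_k^4\sum_\ell2^kd_{k\ell}^{-\alpha}E(Z_{k\ell}^21_{F_{k\ell}}). \tag{4.4}$$

The levels with $2^k\le p$ contribute at most $Cp$. Fix a level with $2^k>p$, and write $\lambda=\lambda_k$. By (2.2),

$$\#\mathcal B_{k\ell}\le C\lambda^{1/3}\log\lambda,\qquad\log\#\mathcal U_{k\ell}\le C\lambda^{1/3}\log^2\lambda. \tag{4.5}$$

Call $\ell$ *quiet* if $nb_{k'\ell'}^2\le\lambda^{-4}$ for all $(k',\ell')\in\mathcal B_{k\ell}$, and *active* otherwise.

If $\ell$ is quiet and $u\in\mathcal U_{k\ell}$, then $n\int uf\le\lambda^{-1}\#\mathcal B_{k\ell}\le C$. Hence

$$E\prod_i\{1+u(X_i)\}=\Big(1+\int uf\Big)^n\le C.$$

By Markov's inequality, (2.3) and (4.5), $P(F_{k\ell})\le C\exp(-\lambda-\frac12\lambda^{2/5})$. Using (4.2) and $2^ke^{-\lambda}\le p$, we see that the quiet indices at this level contribute at most $Cp\lambda^6\exp(-\frac12\lambda^{2/5})$ to (4.4).

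To each active $\ell$ assign a pair $(k',\ell')\in\mathcal B_{k\ell}$ with $g(nb_{k'\ell'}^2)\ge\lambda^{-4}$. By (2.2), each pair is assigned to at most $C\lambda$ values of $\ell$, and at most $C\lambda$ levels $k'$ occur. Also $2^k\le\lambda2^{k'}$ and $d_{k'\ell'}\le C\lambda d_{k\ell}$. As $\alpha<2$, it follows that

$$\sum_{\ell\text{ active}}2^kd_{k\ell}^{-\alpha}\le C\lambda^9p^*.$$

By (4.3), $P(F_{k\ell})\le C\exp(-c\lambda^{1/4})$. So, by (4.2), the active indices contribute at most $Cp^*\lambda^{14}\exp(-c\lambda^{1/4})$.

Among levels with $2^k>p$, each integer occurs as $\lambda_k$ a bounded number of times. Summing the two bounds gives $E\Psi(\hat p)\le Cp^*$, and in particular $E\hat p\le Cp^*$.

If $z_m=\log(2^m/p^*)>0$, then Markov's inequality yields

$$P(\hat m=m)\le P(\hat p>2^{m-1})\le Ce^{-z_m}(1+z_m)^{-4}.$$

Since $2^{\hat m}\le2n$, we may apply (4.2) to obtain

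$$E\xi_{\hat m}^2\le C\sum_{2^m\le p^*}\frac{2^m}n+C\frac{p^*}n\sum_{2^m>p^*}(1+z_m)^{-2}\le C\frac{p^*}n.\qquad\square$$

Let $G_{k\ell}$ be the event that $(k,\ell)$ is selected and $|\hat b_{k\ell}|\ge\frac12|b_{k\ell}|$. By Chebyshev's inequality,

$$P(|\hat b_{k\ell}|<\tfrac12|b_{k\ell}|)\le C/(nb_{k\ell}^2). \tag{4.6}$$

**Lemma 4.2.** *If $C_1$ is a sufficiently large constant, $k\ge0$ and $nb_{k\ell}^2\ge C_1\lambda_k$, then $2^k<n$ and $P(G_{k\ell}^c)\le C/(nb_{k\ell}^2)$.*

**Proof of Lemma 4.2.** Write $b=b_{k\ell}$ and $\theta=\lfloor\lambda_k^{1/2}\rfloor$, and let $u=\operatorname{sgn}(b)\,\theta n^{-1/2}\psi_{k\ell}$. Since $b^2\le C2^{-k}$, we have $2^k\lambda_k/n\le C/C_1$. For large $C_1$ this gives $2^k<n$ and $\|u\|_\infty\le\frac12$, so that $u\in\mathcal U_{k\ell}$.

For $|y|\le\frac12$ we have $\log(1+y)\ge y-y^2$ and $|\log(1+y)|\le2|y|$. Hence $\sum_i\log\{1+u(X_i)\}$ has mean at least $\theta n^{1/2}|b|-2B\theta^2$ and variance at most $8B\theta^2$. The threshold for $T_{k\ell}$ is at most $8\theta^2$. For large $C_1$ the mean therefore exceeds the threshold by at least $\frac12\theta n^{1/2}|b|$. By Chebyshev's inequality, the second condition in (2.3) fails with probability at most $C/(nb^2)$. The first holds whenever $|\hat b_{k\ell}|\ge\frac12|b|$, and (4.6) completes the proof. $\square$

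Now let $f\in\mathcal F(B)$. Fix $j$, and omit it from $a,\omega,\gamma,s,D,V,L$. Let $v=f_j/f_0$ on $\mathcal I_j$ and $v=0$ elsewhere. Then $f=(1+v)f_-$, and

$$B^{-2}\le1+v\le2B^2,\qquad\|v\|_\infty\le Ca,\qquad|v(y)-v(y')|\le Ca\omega|y-y'|.$$

Since $\int f_j=0$, we have $D=n\int f_0\{(1+v)\log(1+v)-v\}$. Condition 3 implies $c\le\int\gamma^2\le C$. Consequently

$$cs\le D\le Cs,\qquad cs\le V\le Cs,\qquad cs\le n\|f_j\|_2^2\le Cs. \tag{4.7}$$

The log-likelihood ratio of $f$ to $f_-$ is $\Lambda=\sum_i\log\{1+v(X_i)\}$. Under $f$ it has mean $D$ and variance $V-D^2/n$.

Taylor expansion and the vanishing moments of $\psi$, together with $\|f_j\|_1\le Ca/\omega$, give for all $k,\ell\in\mathbb Z$,

$$n\Big(\int f_0\psi_{k\ell}\Big)^2\le C(p2^{-k})^\rho,\qquad n\Big(\int f_j\psi_{k\ell}\Big)^2\le Cs\min\{2^k/\omega,\ (\omega/2^k)^\rho\}. \tag{4.8}$$

Moreover, $\int f_j\psi_{k\ell}=0$ unless

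$$|2^kx_j-\ell|\le A+B2^k/\omega. \tag{4.9}$$

The next lemma finds a large coefficient. It also shows that when Lemma 4.2 does not apply to this coefficient, its block statistic is nearly as large as $\Lambda$.

**Lemma 4.3.** *There are constants $C_2$ and $C_3$ with the following properties.*

*(i) If $a\omega^r\ge C_2$, there is a pair $(k,\ell)$ with $k\ge0$ such that*

$$c\omega\le2^k\le C\omega,\qquad|2^kx_j-\ell|\le C,\qquad nb_{k\ell}^2\ge cs. \tag{4.10}$$

*(ii) If in addition $s\ge C_3$ and $nb_{k\ell}^2<C_1\lambda_k$, then $2^k\le n$, $|\lambda_k-L|\le C$ and $s\le CL$, and*

$$T_{k\ell}\ge\Lambda+R,\qquad\text{where }ER^2\le CL^{2/3}.$$

**Proof of Lemma 4.3.** (i) By (4.8) and (4.9),

$$n\sum_\ell\Big(\int f_j\psi_{k\ell}\Big)^2\le Cs\min\{2^k/\omega,\ (\omega/2^k)^{2r}\}.$$

By Parseval's identity and (4.7), the sum of the left-hand side over $k\in\mathbb Z$ is at least $cs$. Hence at least half of that sum comes from levels with $|\log(2^k/\omega)|\le C$. These levels contain a bounded number of pairs satisfying (4.9), and so one of the pairs has $n(\int f_j\psi_{k\ell})^2\ge cs$.

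The constants so far do not depend on $C_2$. If $C_2$ is large then so is $\omega$, whence $k\ge0$ and $\psi_{k\ell}$ is supported in $\mathcal I_j$. The other episodes then contribute nothing to $b_{k\ell}$. Finally, $n(\int f_0\psi_{k\ell})^2\le Cn\omega^{-\rho}\le Cs/C_2^2$. This proves (4.10).

(ii) Write $\lambda=\lambda_k$. By (4.10), $s\le C\lambda$, so that $\lambda$ is as large as we please if $C_3$ is large. Then $\lambda=\lceil\log(2^k/p)\rceil$, which gives $|\lambda-L|\le C$ and $s\le CL$. Also $2^k\le C\omega\le Cn/s\le n$.

Let $k_1$ and $k_2-1$ be the least and greatest levels in $\mathcal B_{k\ell}$. Then $\lambda^{-1}2^k\le2^{k_1}\le2\lambda^{-1}2^k$ and $\lambda^{1/3}2^k\le2^{k_2}\le2\lambda^{1/3}2^k$. Put $u_0=\Pi_{k_2}v-\Pi_{k_1}v$. The support of $v$ lies within $C2^{-k}$ of $2^{-k}\ell$. For large $\lambda$, therefore, $u_0$ is a linear combination of wavelets in $\mathcal B_{k\ell}$. Its coefficients, multiplied by $n^{1/2}$, are at most $n^{1/2}\|v\|_2\le C\lambda^{1/2}$ in absolute value.

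By the Lipschitz bound on $v$, the function $v-\Pi_{k_2}v$ is bounded by $Ca\lambda^{-1/3}$, and it vanishes outside an interval of length $C/\omega$. The function $\Pi_{k_1}v$ is bounded by $C2^{k_1}\|v\|_1\le Ca/\lambda$, and vanishes outside an interval of length $C\lambda/\omega$.

Round the coefficients of $u_0$ to the nearest multiples of $n^{-1/2}\lambda^{-1}$, and call the result $u$. Then

$$n\|u-u_0\|_2^2\le\lambda^{-2}\#\mathcal B_{k\ell}\le C,\qquad\|u-u_0\|_\infty\le C\lambda^{-1}(2^{k_2}/n)^{1/2}\le C\lambda^{-5/6}.$$

Combining these bounds, and using $s\le C\lambda$, we obtain

$$\|u-v\|_\infty\le C\lambda^{-1/3},\qquad n\|u-v\|_2^2\le C\lambda^{1/3}. \tag{4.11}$$

As $1+v\ge B^{-2}$, it follows that $u\in\mathcal U_{k\ell}$ for large $\lambda$. The support of $u$ lies within $C\lambda/\omega$ of $x_j$, and hence in $\mathcal I_j$, since $\omega\ge ce^\lambda$.

Put $w=(u-v)/(1+v)$ and $R=\sum_i\log\{1+w(X_i)\}$. Since $1+u=(1+v)(1+w)$, we have $T_{k\ell}\ge\Lambda+R$. By (4.11), $\|w\|_\infty\le\frac12$ and

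$$\operatorname{var}R\le C\lambda^{1/3},\qquad\Big|ER-n\int wf\Big|\le C\lambda^{1/3}.$$

On $\mathcal I_j$ we have $f=(1+v)f_0$, and so $\int wf=\int uf_0-\int f_j=\int uf_0$. By (4.5) and (4.8),

$$n\Big|\int uf_0\Big|\le C\lambda\,\#\mathcal B_{k\ell}\,(p2^{-k_1})^{\rho/2}\le C\lambda^2(\lambda e^{-\lambda})^{\rho/2}\le C.$$

Therefore $ER^2\le C\lambda^{2/3}\le CL^{2/3}$. $\square$

We can now bound the two terms in (4.1). Write $\Delta=\Delta_j=1+\omega_j|x-x_j|$.

*The stochastic term.* We claim that

$$p^*\le Cp+C\sum_j\omega_jg(s_j)\Delta_j^{-\alpha}. \tag{4.12}$$

The function $g$ is increasing and subadditive, and $N\le B$, so we may treat $f_0$ and each $f_j$ separately. By (4.8), $f_0$ contributes at most $Cp$. For $f_j$ we use (4.8), (4.9) and the inequality $g(sy)\le y^{1/\rho}g(s)$, valid for $0\le y\le1$.

If $2^k<\omega$, a bounded number of indices satisfy (4.9), and each has $d_{k\ell}\ge c(1+2^k|x-x_j|)$. The contribution at level $k$ is then at most

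$$C\omega g(s)(2^k/\omega)^\alpha(1+2^k|x-x_j|)^{-\alpha}\le C\omega g(s)\Delta^{-\alpha}.$$

If $2^k\ge\omega$, the contribution is at most $C\omega g(s)\sum d_{k\ell}^{-\alpha}$, where the sum is over indices satisfying (4.9). That sum is always bounded. When $\Delta>1+2(A+B)$ it is at most $C(2^k/\omega)(2^k|x-x_j|)^{-\alpha}\le C\Delta^{-\alpha}$. This proves (4.12).

Since $\omega g(s)/n=a^2\min(1,s^{-\beta})$, Lemma 4.1 shows that $E\xi_{\hat m}^2$ is bounded by the right-hand side of (2.6).

*The bias term.* By (2.1) and (4.8), $|(\Pi_{\hat m}f_0-f_0)(x)|\le Cp^{-r}$. Put $W=(\Pi_{\hat m}f_j-f_j)(x)$. It remains to show that

$$EW^2\le Cn^{-\beta}+Ca^2\kappa_j\Delta^{-\alpha}. \tag{4.13}$$

From (2.1), (4.8) and the bounds on $K_m$,

$$|W|\le Ca\min\{1,(\omega/\hat p)^r\},\qquad|\Pi_{\hat m}f_j(x)|\le Ca\hat p/\omega. \tag{4.14}$$

If $\Delta>2B+1$, then $x$ is at distance at least $\frac12|x-x_j|$ from the support of $f_j$. Hence $f_j(x)=0$, and

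$$\Delta>2B+1\ \text{ and }\ W\ne0\quad\text{imply}\quad\hat p\le C\omega/\Delta. \tag{4.15}$$

Together, (4.14) and (4.15) give $|W|\le Ca/\Delta$ for every value of $\Delta$. This proves (4.13) if (2.5) fails, or if $s$ is less than any given constant. If $a\omega^r<C_2$, then (4.13) follows from (4.14) and $\hat p\ge p$.

We may therefore assume that (2.5) holds, that $s$ is large and that $a\omega^r\ge C_2$. Take $(k,\ell)$ from Lemma 4.3, and put $G=G_{k\ell}$. By (4.10), $d_{k\ell}\le C\Delta$. Since $\omega s^{1/\rho}\le\omega s\le n$, the truncation at $n$ does not affect the bound

$$\hat p\ge c\omega s^{1/\rho}\Delta^{-\alpha}\quad\text{on }G. \tag{4.16}$$

If $\Delta\le2B+1$, then (4.14) and (4.16) give $W^2\le Ca^2s^{-\beta}$ on $G$. If $\Delta>2B+1$, then (4.15) and (4.16) show that $W=0$ on $G$ unless $s\le C\Delta$, in which case $W^2\le Ca^2\Delta^{-2}\le Ca^2s^{-\beta}\Delta^{-\alpha}$. Thus

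$$EW^2\le Ca^2\Delta^{-\alpha}\{s^{-\beta}+P(G^c)\},$$

and it is enough to prove that $P(G^c)\le C/s$.

If $nb_{k\ell}^2\ge C_1\lambda_k$, this follows from Lemma 4.2. Otherwise Lemma 4.3(ii) applies. By (2.5) and (4.7) we have $L\le Cs$, so that $s$, $L$ and $\lambda_k$ are of the same order. For large $s$, the inequality $|\hat b_{k\ell}|\ge\frac12|b_{k\ell}|$ then implies the first condition in (2.3), and by (4.6) it fails with probability at most $C/s$. Furthermore,

$$D-\lambda_k-\lambda_k^{2/5}\ge\frac{\varepsilon}{1+\varepsilon}D-Cs^{2/5}\ge cs,$$

whence

$$P(T_{k\ell}<\lambda_k+\lambda_k^{2/5})\le Cs^{-2}E(\Lambda-D+R)^2\le C/s.$$

This establishes (4.13), and with it the theorem. $\square$

**Proof of Corollary 2.1.** Suppose $|x-x_i|\ge\delta$, where $\delta>0$ is fixed. The $i$th summand in (2.6) is then at most $\delta^{-\alpha}n^{-1}s_i\kappa_i\omega_i^{-1/\rho}$. If (2.5) holds for $i$, then $s_i\kappa_i\le s_i^{1/\rho}\le p$. If not, then $s_i\le C\log\omega_i$ by (4.7). In both cases the summand is $O(n^{-\beta})$. This proves the assertion about $x_0$, and deals with the terms $i\ne j$ when $x\in\mathcal I_j$.

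Since $f_0(x_j+t/\omega_j)=f_0(x_j)+O(\omega_j^{-1})$ for $|t|\le B$, a change of variable gives, as $\omega_j\to\infty$,

$$D_j=\frac n{\omega_j}\{I_j+O(\omega_j^{-1})\},\qquad V_j=\frac n{\omega_j}\{J_j+O(\omega_j^{-1})\}. \tag{4.17}$$

If $p<\omega_j\le(1-\varepsilon)\omega_j^c$, then $D_j\ge\{1+o(1)\}(1-\varepsilon)^{-1}\beta\log n$, while $L_j\le\beta\log n$ for large $n$. So (2.5) holds for large $n$. It also holds if $\omega_j\le p$. The $j$th summand is therefore at most $s_j^{-\beta}=(\omega_j/n)^\beta$. $\square$

**Proof of Theorem 2.2.** Here $|b_{k\ell}|\le C2^{-k(\sigma+1/2)}$. With $q=n^{1/(2\sigma+1)}$ we have $2^kg\{(q2^{-k})^{2\sigma+1}\}\le q$ for every $k$, and so $p^*\le Cq$. By Lemma 4.1, $E\xi_{\hat m}^2\le Cn^{-2\sigma/(2\sigma+1)}$. If $\sigma=r$, the second term in (4.1) is at most $Cp^{-r}$ in absolute value, and the result follows.

Suppose $\sigma<r$, and let $k\ge0$ and $\psi_{k\ell}(x)\ne0$, so that $d_{k\ell}\le1+A$. If $nb_{k\ell}^2\ge C_1\lambda_k$, with $C_1$ large enough, then on $G_{k\ell}$ we have $Q_{k\ell}>2^k$, and hence $\hat m>k$. Lemma 4.2 now shows that, whatever the size of $b_{k\ell}$,

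$$b_{k\ell}^2P(\hat m\le k)\le C\min(b_{k\ell}^2,\lambda_k/n).$$

By (2.1) and Minkowski's inequality, the root mean square of the second term in (4.1) is at most

$$C\sum_{k\ge0}\min\{2^{-k\sigma},(2^k\lambda_k/n)^{1/2}\}.$$

Splitting the sum where $2^k=(n/\log n)^{1/(2\sigma+1)}$ shows that it is $O\{(n^{-1}\log n)^{\sigma/(2\sigma+1)}\}$. $\square$

**Proof of Theorem 3.1.** We again omit the index $j$, and write $P_-$ for probability under $f_-$. The following lemma is used for both theorems of Section 3.

**Lemma 4.4.** *Assume (3.1).*

*(i) For any real sequence $\eta=o(L^{1/2})$, $P_f(\Lambda>L+\eta)\to\Phi(\zeta)$.*

*(ii) If events $F_n$ satisfy $P_-(F_n)\le\exp\{-L+o(L^{1/2})\}$, then $\limsup P_f(F_n)\le\Phi(\zeta)$.*

**Proof of Lemma 4.4.** The summands of $\Lambda$ are uniformly bounded, $V\to\infty$, and $D^2/n\le Cs/\omega=o(V)$. By Lindeberg's theorem, $(\Lambda-D)/V^{1/2}$ is asymptotically standard Normal under $f$. For those $n$ with $D>L/2$ we have $\eta=o(V^{1/2})$, by (4.7). For the others, $\eta=o(L-D)$. Hence $(D-L-\eta)/V^{1/2}\to\zeta$, which proves (i).

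Since $e^\Lambda$ is the likelihood ratio,

$$P_f(F_n)\le P_f(\Lambda>L-\eta)+e^{L-\eta}P_-(F_n).$$

We can choose $\eta=o(L^{1/2})$ so that the last term tends to zero, and then (ii) follows from (i). $\square$

For large $n$, the point $x$ is at distance at least $(2B)^{-1}$ from every $\mathcal I_i$ with $i\ne j$. Since $\hat p\ge p\to\infty$, those episodes contribute nothing to the second term in (4.1). Each contributes at most $C(s_i/\omega_i)^{1/\rho}\le Cp$ to (4.12). Under $f_-$, which belongs to $\mathcal F(B)$, we therefore have $p^*\le Cp$. Lemma 4.1 and (4.1) give the second assertion of the theorem.

Let $H=\{\hat p\le\omega/L\}$. By Lemma 4.1 and Markov's inequality, $P_-(H^c)\le CpL/\omega=CLe^{-L}$. Lemma 4.4(ii) yields

$$\liminf P_f(H)\ge\Phi(-\zeta). \tag{4.18}$$

Under $f$, Lemma 4.1 and (4.12) give $E\xi_{\hat m}^2\le C(n^{-\beta}+a^2s^{-\beta})$. Since

$$a^2n^\beta=se^L\to\infty, \tag{4.19}$$

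we conclude that $E_f\{\hat f(x)-f(x)-W\}^2=o(a^2)$. By (4.14), $W/a$ is bounded, and equals $-\gamma(t)+O(L^{-1})$ on $H$. If $\zeta=-\infty$, the theorem now follows from (4.18).

Suppose $\zeta>-\infty$. Then $L\le D+O(V^{1/2})=O(s)$. Also $(a\omega^r)^2=se^{\rho L}\to\infty$, so we may take $(k,\ell)$ from Lemma 4.3 and put $G=G_{k\ell}$. We claim that

$$\liminf P_f(G)\ge\Phi(\zeta). \tag{4.20}$$

Along those $n$ for which $nb_{k\ell}^2\ge C_1\lambda_k$, Lemma 4.2 gives $P_f(G)\to1$. Along the others Lemma 4.3(ii) applies, and $\lambda_k=O(s)$. By (4.6) and (4.10), with probability tending to 1 we have $|\hat b_{k\ell}|\ge\frac12|b_{k\ell}|$ and the first condition in (2.3). Since $P_f(|R|>L^{2/5})\le CL^{2/3-4/5}\to0$, the second condition has probability at least

$$P_f(\Lambda>L+3L^{2/5})-o(1).$$

This converges to $\Phi(\zeta)$ by Lemma 4.4(i), proving (4.20).

On $G$ we have $\hat p\ge c\omega s^{1/\rho}$, by (4.16). Hence $G$ and $H$ are disjoint for large $n$, and $|W|/a\le Cs^{-r/\rho}\to0$ on $G$. The right-hand sides of (4.18) and (4.20) sum to 1, and so $P_f(H)\to\Phi(-\zeta)$ and $P_f(G\cup H)\to1$. Therefore $a^{-2}E_fW^2=\gamma(t)^2\Phi(-\zeta)+o(1)$, as required. $\square$

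**Proof of Theorem 3.2.** Fix $\delta>0$, and let $F_n=\{|\tilde f(x)-f_-(x)|>\delta a\}$. By (3.2), (4.19) and Markov's inequality, $P_-(F_n)\le\exp\{-L+o(L^{1/2})\}$. Lemma 4.4(ii) gives $\liminf P_f(F_n^c)\ge\Phi(-\zeta)$. Since $f(x)-f_-(x)=a\gamma(t)$, on $F_n^c$ we have $|\tilde f(x)-f(x)|\ge a(|\gamma(t)|-\delta)_+$. Thus

$$a^{-2}E_f\{\tilde f(x)-f(x)\}^2\ge\gamma(t)^2\Phi(-\zeta)-2B\delta-o(1),$$

and $\delta$ is arbitrary. $\square$

**Proof of Corollary 3.1.** In both cases $s_j\to\infty$ and $L_j=\beta\log n+O(\log\log n)$. In particular, a mean squared error of $O\{n^{-\beta}(\log n)^M\}$ satisfies (3.2).

In the first case, (4.17) gives

$$D_j-L_j=-\beta\tau(\log n)^{1/2}+O(\log\log n),\qquad V_j\sim(\beta J_j/I_j)\log n,$$

so that (3.1) holds with $\zeta=-\tau(\beta I_j/J_j)^{1/2}$. In the second case $D_j\le\{1+o(1)\}(1+\varepsilon)^{-1}\beta\log n$ and $V_j=O(\log n)$, so that $\zeta=-\infty$. The corollary follows from Theorems 3.1 and 3.2. $\square$

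## REFERENCES

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898–924.

Cai, T.T. and Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33**, 184–213.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

Duval, C. and Schmisser, É. (2024). Adaptation to inhomogeneous smoothness for densities with irregularities. arXiv:2407.10673.

Fan, J., Hall, P., Martin, M. and Patil, P. (1993). Adaptation to high spatial inhomogeneity based on wavelets and on local linear smoothing. *Mimeo Series 2307*, Institute of Statistics, University of North Carolina.

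Fan, J., Hall, P., Martin, M. and Patil, P. (1999). Adaptation to high spatial inhomogeneity using wavelet methods. *Statist. Sinica* **9**, 85–102.

Fryzlewicz, P. (2017). Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263.

Gach, F., Nickl, R. and Spokoiny, V. (2013). Spatially adaptive density estimation by localised Haar projections. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 900–914.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26**, 922–942.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* **69**, 1661–1672.

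Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

Lepski, O.V. and Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512–2546.

Ndaoud, M. (2018). Interplay of minimax estimation and minimax support recovery under sparsity. arXiv:1810.05478.

Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28**, 298–335.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

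Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 689–723.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
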